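# The Regret Cost of Unaltered Reward Estimates in EXP-based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with expert advice where the rewards are unbounded and have only a bounded moment of order $\kappa>1$. Xu and Klabjan designed EXP4.P to handle unbounded rewards without altering the importance-weighted reward estimates, whereas optimal algorithms for heavy tails clip these estimates. We determine the cost of leaving them unaltered. Our lower bound covers every algorithm that favors an arm only when it is recommended by an expert whose cumulative unaltered estimate is close to the largest. With finite variance, $K$ arms and horizon $T\ge K^2$, the optimal regret of such algorithms in the Multi-armed Bandit is of order $K\sqrt{T\ln(eT/K^2)}$, against $\sqrt{KT}$ with clipping. With polynomially many experts the cost becomes polynomial in $T$. The regret grows essentially as the square root of the number of experts until it reaches $(KT)^{2/3}$, where plain EXP4 is optimal in the class. We give the corresponding rates for every $\kappa>1$. We also show that the confidence bonus of EXP3.P and EXP4.P is no remedy. With their prescribed parameters, both have regret $T^{1-o(1)}$ on a fixed two-armed instance with lognormal rewards, and for Weibull rewards the transition occurs at shape $2/3$.

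## 1 Introduction

In a bandit game, a player repeatedly selects an arm and observes the reward of that arm only. The player must therefore spend some rounds on arms that look inferior in order to learn whether they really are. In the Multi-armed Bandit (MAB), performance is measured by the regret against the best arm. In the contextual bandit with experts, each expert turns the context into advice, and the benchmark is the best expert.

EXP-type algorithms [2] treat both problems in the same way. They divide each observed reward by the probability of observing it, add up these unbiased estimates, and favor the experts with the largest totals. The classical analysis needs bounded rewards. Motivated by reinforcement learning, Xu and Klabjan [1] extend it to sub-Gaussian rewards. They emphasize that their algorithm, EXP4.P, keeps the estimates in their original form.

However, it is not known what this design principle costs. For sub-Gaussian rewards the question is hidden in logarithmic factors. For heavier tails, the optimal algorithms discard or clip large observations, and to our knowledge no result shows that they need to. In online convex optimization they do not [10].

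We show that with bandit feedback the cost is real, and we compute it. The lower bound assumes nothing about the regularizer, the learning rate or the exploration schedule. It uses only that the algorithm does not favor an arm whose supporters are all far behind in the unaltered estimates. We match it with a new regularizer when there are few experts, and with plain EXP4 when there are many. EXP3.P and EXP4.P add a bonus to the totals and so need a separate argument, which shows that they suffer the many-expert rate already with two experts.

Section 2 reviews the literature. Section 3 states the results and the ideas behind them. Complete proofs are in Appendices A and B, and Appendix C summarizes the rates and their scope.

## 2 Literature Review

For bounded rewards, Auer et al. [2] introduce EXP3.P and EXP4. High probability bounds for expert advice follow by adding a bonus [3] or by biasing the estimates [4]. Xu and Klabjan [1] use a bonus that depends on the expert weights and obtain regret $\sqrt T$, up to logarithms, for sub-Gaussian rewards. Throughout, EXP4.P means their algorithm. Scale-free algorithms [11, 12, 19] allow an unknown range, but their bounds grow with that range.

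For a bounded moment of order $\kappa\in(1,2]$, Bubeck et al. [5] prove the MAB lower bound $K^{1-1/\kappa}T^{1/\kappa}$. Huang et al. [6] attain it in the adversarial setting by skipping large observations, under a sign condition on the best arm. Zhao et al. [7] remove that condition by combining clipping with a bonus. With full information, the optimal adaptive algorithms of [8, 9] also truncate, and these works give lower bounds for particular algorithms. In contrast, Liu [10] shows that unmodified gradient descent and dual averaging are optimal for heavy-tailed online convex optimization. The cost of not knowing the moment parameters is studied in [13]. Here they are known, so the cost we identify has a different source.

We borrow several ideas. Our class of algorithms resembles the mean-based algorithms of [14], which are defined through the true cumulative rewards. Adding a barrier to stabilize another regularizer comes from [15], and our tuning of the Tsallis entropy from [16, 17]. Inequality (5) is, up to constants, an extension of the Kearns–Saul inequality [18] to other moments. The noise in our lower bound has the truncated equal-revenue distribution familiar from auction theory.

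## 3 Regret Bounds

We begin with the model. There are $K\ge2$ arms, $N\ge K$ experts and $T$ rounds. An instance fixes in advance the advice $\xi_i(t)=(\xi_i^j(t))_j$ of each expert $i$, which is a probability vector over the arms. It also fixes the laws of the reward vectors $r^t$. These are independent across rounds, have means $\mu^t$, and satisfy
$$E|r_j^t|^\kappa\le1 .$$
In round $t$ the algorithm sees the current advice, selects a distribution $p(t)$ using its history and any private randomness, and pulls $a_t\sim p(t)$. MAB is the case where $N=K$ and expert $i$ always recommends arm $i$. The pseudo regret is
$$R'_T=\max_i\sum_{t}\xi_i(t)^\top\mu^t-\sum_t E[r^t_{a_t}],$$
and $R$ denotes its supremum over instances. The unaltered estimates are
$$\hat x_j(t)=\frac{r_j^t}{p_j(t)}\mathbf 1_{a_t=j},\qquad \hat z_i(t)=\xi_i(t)^\top\hat x(t),\qquad \hat G_i(t)=\sum_{s\le t}\hat z_i(s),$$
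with $\hat x_j(t)=0$ if $p_j(t)=0$.

**Definition 1.** An algorithm has *slack* $S$ if, on every instance and in every round, $p_j(t)>1/2$ implies that some expert $i$ with $\xi_i^j(t)>0$ satisfies $\hat G_i(t-1)\ge\max_{i'}\hat G_{i'}(t-1)-S$.

In MAB, every rule that orders the probabilities as it orders the estimates has slack $0$. This includes EXP3 and follow-the-regularized-leader with any symmetric strictly convex regularizer, any data-dependent learning rates and any uniform mixing.

EXP4 with learning rate $\eta$ has slack $\ln(2N)/\eta$, which is of the order of its regret bound. We therefore allow a slack as large as the regret, and define
$$V=\inf\max\{S,R\},$$
where the infimum is over all algorithms and their valid slacks.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to constants depending only on $\kappa$. Let
$$\theta=1-\frac1\kappa,\qquad N_*=(KT)^{\frac{\theta}{1+\theta}}=(KT)^{\frac{\kappa-1}{2\kappa-1}},\qquad n=\min\{N,N_*\},$$
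$$\Gamma=\min\Big\{T,\ (KT)^{1/\kappa}\Big(n\ln\frac{eN_*}{n}\Big)^{\theta}\Big\}.$$
For $N\ge N_*$ this is $\min\{T,(KT)^{\kappa/(2\kappa-1)}\}$.

### 3.1 Contextual Bandits and MAB with Unaltered Estimates

#### 3.1.1 Lower Bounds on Regret

**Theorem 1.** *For all $\kappa>1$, $N\ge K\ge2$ and $T\ge1$, every algorithm with slack $S$ satisfies $\max\{S,R\}\gtrsim\Gamma$. The same holds in MAB.*

The proof gives the inferior arms a noise $\zeta$ with $P(\zeta\ge x)=h/x$ over a wide range of $x$. If such an arm is pulled with probability $p$, its estimate jumps by at least $z$ with probability at least $p\cdot h/(zp)=h/z$. This does not depend on $p$, so moderate exploration gives no protection. Heavy exploration is costly in itself, and very light exploration leaves the estimate too low for the arm to recover if it improves. We present this dilemma once for each expert and each geometric scale of the rewards.

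The cost persists when the slack is far larger than the regret.

**Corollary 1.** *Fix $K$ and $0<a\le\theta/(1+\theta)$, and let $S\le T^{1-a}$. For large $T$ we have $R\ge c\,T^{1/\kappa}(\ln T)^\theta$. If also $N\ge T^a$, then $R\ge c\,T^{1/\kappa+a\theta}$. Here $c>0$ depends on $\kappa$, $K$ and $a$.*

#### 3.1.2 Algorithm and Upper Bounds

If $\Gamma>T/2$, uniform play has slack $0$ and regret at most $2T\le4\Gamma$. We thus assume $\Gamma\le T/2$ in this subsection.

> **Algorithm 1.** Input: a convex function $\psi$, and $\epsilon=\Gamma/(KT)$. For $t=1,\dots,T$:
>
> 1. Let $q(t)$ maximize $q^\top\hat G(t-1)-\sum_i\psi(q_i)$ over distributions $q$ on the experts.
> 2. Set $Q_j(t)=\sum_iq_i(t)\xi_i^j(t)$ and $p_j(t)=(1-K\epsilon)Q_j(t)+\epsilon$.
> 3. Pull $a_t\sim p(t)$ and set $\hat G(t)=\hat G(t-1)+\hat z(t)$.

For few experts we use
$$\psi(u)=-2M\operatorname{arsinh}\sqrt{u/\epsilon}-\frac{\lambda u^\rho}{\rho(1-\rho)},\qquad M=\frac{\Gamma}{N\ln(eN_*/N)},\qquad 1-\rho=\frac1{2+\ln(N/K)},\tag{1}$$
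with $\lambda=0$ if $\kappa\le2$, and $\lambda=K^{\rho-1/2}\sqrt{(1-\rho)T}$ if $\kappa>2$.

**Theorem 2.** *Let $N\le N_*$. Algorithm 1 with (1) satisfies*
$$\max\{S,R\}\lesssim\Gamma+\mathbf 1_{\kappa>2}\sqrt{KT\ln(eN/K)}.$$
*In MAB it has slack $0$.*

The first term of $\psi$ behaves like a logarithmic barrier above $\epsilon$ and like a square root below it. It prevents any reward smaller than $M/8$ from destabilizing the update, while paying only for the scales that uniform mixing does not already protect.

For many experts we use $\psi(u)=\eta^{-1}u\ln u$, for which Algorithm 1 is EXP4.

**Theorem 3.** *Let $N\ge N_*$. EXP4 with $\eta=\ln N_*/\Gamma$ satisfies $\max\{S,R\}\lesssim\Gamma\,\ln N/\ln N_*$.*

The proof uses that an arm of small weight $Q$ must gain about $\ln(1/Q)$ in the exponent before it matters. This recovers the logarithm that the usual analysis loses.

Every MAB algorithm has $R\ge\frac1{20}\min\{T,\sqrt{KT}\}$, already for Bernoulli rewards [2, Theorem 5.1 and its proof]. Together with Theorems 1–3, this gives the main result.

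**Theorem 4.** *In MAB, for every $\kappa>1$ and $K\le T^\theta$,*
$$V\asymp\sqrt{KT}+K\,T^{1/\kappa}\Big(\ln\frac{eT^\theta}{K}\Big)^{\theta},$$
*and $V\asymp T$ for $K>T^\theta$. With $N\le(KT)^d$ experts, and constants that may also depend on $d$, we have $V\asymp\Gamma$ whenever $\kappa\le2$ or $N\ge N_*$. In the remaining case, $\Gamma\lesssim V\lesssim\Gamma+\sqrt{KT\ln(eN/K)}$.*

In particular, for fixed $K$ and $N$, we have $V=O(\sqrt T)$ if and only if $\kappa>2$. With $N=T$ experts, no finite moment suffices.

#### 3.1.3 Altered Estimates

For comparison, we record the clipping and bonus method of [7] in the setting of expert advice. We claim no novelty for the method.

**Proposition 1.** *For $\kappa\le2$ there is an algorithm, with no restriction on slack, such that $R\lesssim T^{1/\kappa}(K\ln N)^\theta$.*

### 3.2 EXP3.P and EXP4.P Algorithms

These algorithms accumulate a bonus, so their slack need not be small. We study them with two arms and two experts. Expert 1 recommends arm 1, and expert 2 gives probability $\omega$ to arm 2. With normalized weights $q_1,q_2$ and $Y=\ln(q_2/q_1)$, both algorithms start at $Y_1=0$ and follow
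$$p_2=(1-2\epsilon)\omega q_2+\epsilon,\qquad b_i=\frac{\beta}{\chi q_i+\epsilon},\qquad Y_{t+1}=Y_t+\eta(\omega\hat x_2-\omega\hat x_1+b_2-b_1).\tag{2}$$
EXP3.P has $\omega=1$ and $\chi=1-2\epsilon$. EXP4.P, with the uniform expert required in [1], has $\omega=1/2$ and $\chi=1$.

In the notation of [1], $\epsilon=\gamma/2$, $\eta=\gamma/6$ and $\beta=\alpha/\sqrt{2T}$. At a fixed confidence level, the prescribed $\gamma$ and $\alpha$ are of orders $T^{-1/2}$ and $\sqrt{\ln T}$. Dividing the rewards by $A\ge1$ replaces $(\eta,\beta)$ by $(\eta/A,A\beta)$. To cover this and other tunings, we call the parameters *admissible* if $0<\eta\le\epsilon/3$, $\epsilon\le1/4$ and $0\le\beta\le1/2$.

In a *$(v,\zeta)$-instance*, arm 1 always pays $v\in(0,1]$, and arm 2 pays independent copies of $\zeta\ge0$ with $E\zeta\le v/2$.

**Theorem 5.** *Fix a $(v,\zeta)$-instance and run EXP3.P or EXP4.P with the prescribed parameters. There are $c,C>0$ such that, for large $T$,*
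$$R'_T\ge c\,T\,P\big(\zeta\ge C(\ln T)^{3/2}\big).$$
*Conversely, if $E\exp(\zeta^s)<\infty$ for some $s>2/3$, then $R'_T=O(\sqrt{T\ln T})$.*

For Weibull rewards, the regret is thus $O(\sqrt{T\ln T})$ above shape $2/3$ and $T^{1-o(1)}$ below it. It is also $T^{1-o(1)}$ for lognormal rewards, although all their moments are finite. The bonus holds the inferior expert within $O(\ln T)$ of the leader in log weight, so one moderately large reward can reverse the order at any time.

Retuning cannot restore the optimal rate.

**Theorem 6.** *For large $T$ and all admissible parameters, algorithm (2) has $R'_T\gtrsim(T/\ln T)^{\kappa/(2\kappa-1)}$ on some instance with $E|r_j^t|^\kappa\le1$.*

The proof has two cases. A large bonus causes the reversals of Theorem 5, and a small bonus leaves too little exploration to find rare rewards.

## References

[1] M. Xu and D. Klabjan. Regret bounds and reinforcement learning exploration of EXP-based algorithms. arXiv:2009.09538.

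[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.

[4] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

[5] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

[6] J. Huang, Y. Dai, and L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. arXiv:2201.11921.

[7] C. Zhao, S. Ito, and S. Li. Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679.

[8] A. Moulin, E. Esposito, and D. van der Hoeven. When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.

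[9] Y. Shibukawa and S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.

[10] Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473.

[11] S. R. Putta and S. Agrawal. Scale-free adversarial multi armed bandits. *ALT*, 2022.

[12] M. Chen and X. Zhang. Improved algorithms for adversarial bandits with unbounded losses. arXiv:2310.01756.

[13] G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460.

[14] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.

[15] S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

[16] S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.

[17] N. Cesa-Bianchi, K. Eldowa, E. Esposito, and J. Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv:2406.16802.

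[18] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

[19] H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. arXiv:2006.03378.

## A Proof of results in Section 3.1

The lower bound rests on two lemmas, both about an algorithm with slack $S$ and worst-case regret $R$. The first says that a good expert cannot be far behind in the estimates. The second analyzes the hard instance.

**Lemma 1.** *Fix an instance, an expert $i$, and integers $0\le t\le T/2$ and $1\le u\le T/2$. Let $A=\sum_{s\le t}(\max_j\mu_j^s-\xi_i(s)^\top\mu^s)$. Then*
$$P\Big(\max_{i'}\hat G_{i'}(t)-\hat G_i(t)>S+2u\Big)\le\frac{4(R+A)}{u}.$$

**Lemma 2.** *Let $B,L,\tau\ge1$ and $2\le k\le K$ be integers with $BK\le N$, $4BL\tau\le T$ and*
$$\max\{S,\ BLk\,\tau^{1-\theta}\}\le10^{-6}\,33^{-2L}\,\tau.\tag{3}$$
*Then $R\ge10^{-9}\,\theta\,BLk\,\tau^{1-\theta}$. For $B=1$ this also holds in MAB.*

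### A.1 Proof of Lemma 1

Change the instance after round $t$. For the next $u$ rounds, expert $i$ recommends a single arm $j$ to which all other experts give probability $0$. In MAB this already holds with $j=i$. Arm $j$ pays $1$ and the other arms pay $0$. Afterwards all rewards are $0$. The law of the first $t$ rounds is unchanged.

Let $\pi$ be the probability in the statement. During the $u$ rounds, the estimates of the other experts do not move. The increase of $\hat G_i$ is nonnegative and has conditional mean at most $u$, so it is at most $2u$ with conditional probability at least $1/2$.

Hence, with probability at least $\pi/2$, expert $i$ stays more than $S$ behind, and $p_j\le1/2$ in all $u$ rounds. The regret against expert $i$ is at least $-A+\pi u/4$, and it is at most $R$. ∎

### A.2 Proof of Lemma 2

We may assume $R\le BLk\tau^{1-\theta}$.

**The noise.** Put
$$\nu=10^{-3},\qquad v_\ell=33^{\ell-1-L}\ \ (1\le\ell\le L),\qquad h=\tfrac\theta2\tau^{-\theta},\qquad H=\tau h.$$
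Let $\zeta=\min\{H,h/U\}$, with $U$ uniform on $(0,1)$. Then $P(\zeta\ge x)=h/x$ for $h\le x\le H$. Integrating the tail gives
$$E\zeta^\kappa\le hH^{\kappa-1}/\theta\le2^{-\kappa},\qquad E\zeta=h(1+\ln\tau)\le\tau^{-\theta/2}.$$
The right side of (3) equals $\nu^2v_1^2\tau$. Therefore
$$\max\{S,R,1\}\le\nu^2\tau v_1,\qquad kh\le v_1,\qquad h\le E\zeta\le\nu v_1.\tag{4}$$

**The instance.** There are $B$ consecutive blocks, each consisting of $L$ phases of $2\tau$ rounds. In phase $\ell$ of any block, arm 1 pays $v_\ell$. Each arm $j\ge2$ pays $(1-2\nu)v_\ell+\zeta_j^t$, with independent copies $\zeta_j^t$ of $\zeta$. The moment condition holds by Minkowski's inequality, and the gap of each arm $j\geq 2$ lies in $[\nu v_\ell,2\nu v_\ell]$.

Expert $0$ always recommends arm 1. For $1\le b\le B$ and $2\le j\le K$, expert $(b,j)$ recommends arm $j$ in block $b$ and arm 1 in the other blocks. Any remaining experts copy expert $0$. After the last block the advice stays fixed and all rewards are $0$. For $B=1$ and $N=K$ this is a MAB instance.

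No round has negative expected regret against expert $0$. It thus suffices to show that each phase contributes at least $10^{-9}\theta k\tau^{1-\theta}$.

Fix a block $b$ and a phase $\ell$ in it. Write $v=v_\ell$, $y=\tau v$ and $z=512y$. Let $I$ be the first half of the phase and $t_1$ the last round of $I$. Let $X_j(t)$ be the sum of $\hat x_j$ from the start of the block through round $t$. It is nondecreasing, and within the block
$$\hat G_{(b,j)}(t)-\hat G_0(t)=X_j(t)-X_1(t).$$
The earlier phases of the block contribute at most $2\tau\sum_{\ell'<\ell}v_{\ell'}\le y/16$ to each $EX_j$.

We apply Lemma 1 with $u=\lfloor y/10\rfloor$. By (4), $u\ge y/20$ and $S+2u\le y/4$. So an expert is more than $y/4$ behind with probability at most $80(R+A)/y$.

**Step 1: no arm can be neglected.** Fix $j\ge2$ and consider three events.

- The event $X_1(t_1)<y/2$. It requires more than $\tau/2$ pulls of inferior arms in $I$, and the expected number of such pulls is at most $R/(\nu v)\le\nu\tau$. Its probability is at most $2\nu$.
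- The event $X_1(t_1)-X_j(t_1)>y/4$. Expert $(b,j)$ has $A\le3\nu y$ at time $t_1$, so its probability is at most $320\nu$.
- The event that arm $j$ is pulled in a round of $I$ with $p_j(t)<h/z$. Its probability is at most $\tau h/z\le\nu$.

Let $X'_j$ be $X_j(t_1)$ without the terms from rounds $t\in I$ with $p_j(t)<h/z$. Outside the three events, $X'_j\ge y/4$. Since $323\nu<1/2$,
$$\frac y8\le EX'_j\le\frac y{16}+v\,E\,\#\{t\in I:p_j(t)\ge h/z\}.$$
The expected count on the right is therefore at least $\tau/16$.

**Step 2: a jump of size $z$ usually suffices to take the lead.** Let $Z$ be the value of $\max_i\hat G_i-\hat G_0$ just before the block. Call a round $t\in I$ *open* if $Z+X_1(t-1)\le z/2$.

Lemma 1 for expert $0$ gives $P(Z>y/4)\le80\nu^2$. Markov's inequality gives $P(X_1(t_1)>z/4)\le1/64$. Thus all rounds of $I$ are open with probability at least $31/32$.

Consider the pairs $(t,j)$ with $t$ open, $2\le j\le k$ and $p_j(t)\ge h/z$. Let $n_1$ be the expected number of those with $p_j(t)>H/z$, and $n_2$ the expected number of the rest. By Step 1,
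$$n_1+n_2\ge(k-1)\Big(\frac\tau{16}-\frac\tau{32}\Big)\ge\frac{k\tau}{64}.$$

**Step 3: both kinds of pairs are costly.** The pairs of the first kind make the regret in $I$ at least
$$\nu v\cdot\frac Hz\cdot n_1=\frac{\nu hn_1}{512}.$$

At a pair of the second kind, say that a *jump* occurs if $a_t=j$ and $\zeta_j^t\ge zp_j(t)$. Since $zp_j(t)\in[h,H]$, its conditional probability is exactly $h/z$. The number $J$ of jumps thus has mean $n_2h/z$. Given the history through the first jump, the expected number of later jumps is at most $k\tau h/z\le1$. Hence
$$P(J\ge1)\ge\frac{n_2h}{2z}.$$

Suppose the first jump occurs at $(t,j)$. Then $X_j\ge z$ from that round on, and $Z+X_1(t)\le z/2$. With conditional probability at least $1/2$, $X_1$ grows by at most $4y$ during the rest of the phase.

Every expert that recommends arm 1 in this block has $\hat G_i\le\hat G_0+Z$ throughout the block. On the event above, each of them trails expert $(b,j)$ by at least $z/2-4y>S$. So $p_1\le1/2$ throughout the second half of the phase, and the regret there is at least
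$$\frac{P(J\ge1)}2\cdot\frac{\tau\nu v}2\ge\frac{\nu hn_2}{4096}.$$

In total, the phase contributes at least $\nu h(n_1+n_2)/4096\ge2^{-19}\nu\,\theta k\tau^{1-\theta}$, which suffices. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Write $m=BLk$, and suppose that $BK\le N$, $4BL\tau\le T$ and $m\tau^{-\theta}\le10^{-6}33^{-2L}$. Either $S\ge m\tau^{1-\theta}$ or Lemma 2 applies. In both cases $\max\{S,R\}\gtrsim m\tau^{1-\theta}$. It remains to choose the parameters. Let $D=10^{10}$.

Suppose first that $K\le N_*/D$. Take
$$k=K,\qquad B=\Big\lfloor\frac{\min\{N,N_*/D\}}K\Big\rfloor,\qquad L=\Big\lfloor\log_D\frac{N_*}{BK}\Big\rfloor,\qquad \tau=\Big\lfloor\frac T{4BL}\Big\rfloor.$$
Then $B,L\ge1$, and $B=1$ in MAB. Also $8m/N_*\le8LD^{-L}\le10^{-6}33^{-2L}$. Since $N_*\le KT$, we get $\tau\ge KT/(8m)$, and so
$$m\tau^{-\theta}\le8(m/N_*)^{1+\theta}\le10^{-6}33^{-2L}.$$
Moreover, $n/(2D)\le BK\le n$ and $L\gtrsim\ln(eN_*/n)$. Therefore $m\tau^{1-\theta}\gtrsim(KT)^{1-\theta}m^\theta\gtrsim\Gamma$.

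Suppose next that $K>N_*/D$, which implies $K>T^\theta/D^2$. Take $B=L=1$, $\tau=\lfloor T/4\rfloor$ and $k=\lfloor T^\theta/D^2\rfloor$. If $k\ge2$, the conditions hold and $m\tau^{1-\theta}\gtrsim T\ge\Gamma$.

If $k<2$, then $T$ is bounded in terms of $\kappa$, and it suffices to show $R\ge1/2$. Let each arm be recommended by some expert. Some arm is pulled in round 1 with probability at most $1/2$. Let it pay $1$ in that round, and set all other rewards to $0$. This proves Theorem 1.

For Corollary 1, apply Lemma 2 with $k=2$ and $\tau=\lfloor T/(4BL)\rfloor$. Take $B=1$ and $L=\lfloor c'\ln T\rfloor$ for the first claim, and $L=1$ and $B=\lfloor c'T^a\rfloor$ for the second. For a small constant $c'$ and large $T$, its conditions hold. In the second case this uses $a\le\theta(1-a)$. ∎

### A.4 Proof of Theorem 2

We first record the standard potential bound for Algorithm 1. We omit the round index when it is clear. Let $\Psi(q)=\sum_i\psi(q_i)$, let $D_\Psi$ be its Bregman divergence, and let
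$$d_t=\max_{q'}\big\{(q'-q)^\top\hat z-D_\Psi(q',q)\big\},$$
where $q'$ ranges over distributions on the experts.

**Lemma 3.** *For both choices of $\psi$, $\ R'_T\le-N\psi(1/N)+2K\epsilon T+\sum_tEd_t$.*

*Proof.* Put $\Phi(G)=\max_q\{q^\top G-\Psi(q)\}$. Since $\psi'(0+)=-\infty$, the maximizer is interior, and $G-\nabla\Psi(q)$ has equal coordinates there. Hence
$$\Phi(\hat G(t))-\Phi(\hat G(t-1))=q^\top\hat z+d_t.$$
We have $\Phi(0)=-N\psi(1/N)$, and $\Phi(G)\ge\max_iG_i$ because $\psi\le0$ on $[0,1]$. Now sum over $t$ and take expectations. The estimates are unbiased, and $|Q^\top\mu^t-p^\top\mu^t|\le2K\epsilon$. ∎

For the function (1),
$$\psi'(u)=-\frac M{\sqrt{u(u+\epsilon)}}-\frac{\lambda u^{\rho-1}}{1-\rho},\qquad \psi''(u)\ge\frac M{u(u+\epsilon)}+\lambda u^{\rho-2}.$$
In particular, $\psi'(2u)-\psi'(u)\ge M/(4(u+\epsilon))$.

Suppose arm $j$ is pulled and pays $r$. All entries of $\hat z$ lie between $0$ and $r/p_j$, so $d_t\le|r|/p_j$. Rewards with $|r|>M/8$ therefore contribute at most $K(M/8)^{1-\kappa}$ to $Ed_t$.

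Now let $|r|\le M/8$. Since $p_j\ge(Q_j+\epsilon)/2$, we have $(q_i+\epsilon)|\hat z_i|\le2|r|$. Thus $\hat z_i\le\psi'(2q_i)-\psi'(q_i)$, and the function $u\mapsto(u-q_i)\hat z_i-D_\psi(u,q_i)$ is maximized on $[0,2q_i]$. On that interval,
$$\psi''\ge\tfrac14\max\Big\{\frac M{q_i(q_i+\epsilon)},\ \lambda q_i^{\rho-2}\Big\}.$$
Maximizing each coordinate separately gives
$$d_t\le2\sum_i\hat z_i^2\min\Big\{\frac{q_i(q_i+\epsilon)}M,\frac{q_i^{2-\rho}}\lambda\Big\}\le8r^2\min\Big\{\frac1M,\frac{p_j^{-\rho}}\lambda\Big\}.$$
The last step uses $\sum_iq_i|\hat z_i|\le2|r|$ and $\sum_iq_i^{2-\rho}(\xi_i^j)^2\le Q_j^{2-\rho}$.

These rewards contribute at most $(M/8)^{1-\kappa}$ to $Ed_t$ if $\kappa\le2$. If $\kappa>2$, they contribute at most $8K^\rho/\lambda$, because $\sum_jp_j^{1-\rho}\le K^\rho$. Lemma 3 yields
$$R\lesssim MN\operatorname{arsinh}\frac1{\sqrt{N\epsilon}}+K\epsilon T+KTM^{1-\kappa}+\mathbf 1_{\kappa>2}\Big(\frac{\lambda N^{1-\rho}}{1-\rho}+\frac{TK^\rho}\lambda\Big).$$

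The second and third terms equal $\Gamma$. Since $N\epsilon\ge(N/N_*)^{1+\theta}\ge(N/N_*)^2$, the first is at most $MN\ln(eN_*/N)=\Gamma$. Since $(N/K)^{1-\rho}\le e$, the last is at most $(e+1)\sqrt{KT/(1-\rho)}$.

For the slack, $p_j>1/2$ implies $Q_j>1/2$, because $p_j$ is a convex combination of $Q_j$ and $1/K$. So some expert with $\xi_i^j>0$ has $q_i>1/(2N)$. For every $i'$,
$$\hat G_{i'}-\hat G_i=\psi'(q_{i'})-\psi'(q_i)\le-\psi'\Big(\frac1{2N}\Big)\le2MN+\frac{2\lambda N^{1-\rho}}{1-\rho},$$
which is within the claimed bound. In MAB, $q_j=Q_j>1/2$ makes $j$ the leader, so the slack is $0$. ∎

### A.5 Proof of Theorem 3

As above, $p_j>1/2$ gives an expert with $\xi_i^j>0$ and $q_i>1/(2N)$. The slack is thus at most $\ln(2N)/\eta$.

Let $g(Q,u)=\ln(1+Q(e^u-1))-Qu$. If arm $j$ pays $r$, convexity of the exponential gives
$$d_t=\eta^{-1}\ln\sum_iq_ie^{\eta\hat z_i}-q^\top\hat z\le\eta^{-1}g(Q_j,\eta r/p_j).$$
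Arms with $Q_j=0$ contribute nothing. For $0<Q\le1$ and $\Lambda=\ln(e/Q)$, we claim that
$$g(Q,u)\lesssim|u|^\kappa\Lambda^{1-\kappa}+\mathbf 1_{\kappa>2}\,Qu^2.\tag{5}$$
There are three cases.

- If $u\le1$, then $g\le Q(e^u-1-u)\le Q\min\{u^2,|u|\}$, and $Q=e^{1-\Lambda}\lesssim\Lambda^{1-\kappa}$.
- If $1<u<\Lambda/2$, then $g\le Qe^u\le e^{1-\Lambda/2}\lesssim\Lambda^{1-\kappa}$.
- If $u\ge\Lambda/2$, then $g\le u\le u^\kappa(\Lambda/2)^{1-\kappa}$.

We also have $p_j\ln(e/Q_j)\ge\frac\epsilon2\ln\frac1\epsilon$. For $Q_j\le\epsilon$ this follows from $p_j\ge\epsilon$. For $Q_j>\epsilon$ it follows from $p_j\ge Q_j/2$, since $Q\ln(e/Q)$ is increasing on $(0,1]$. Lemma 3 and (5) now give
$$R\lesssim\frac{\ln N}\eta+K\epsilon T+KT\Big(\frac\eta{\epsilon\ln(1/\epsilon)}\Big)^{\kappa-1}+KT\eta.$$
Here $\Gamma=KT/N_*$, $\epsilon=1/N_*$ and $N_*/\Gamma=(KT)^{-1/(2\kappa-1)}$. The four terms are $\Gamma\ln N/\ln N_*$, $\Gamma$, $\Gamma$ and $N_*\ln N_*\lesssim\Gamma$. ∎

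### A.6 Proof of Proposition 1

Let $K\eta=(K\ln N/T)^{1/\kappa}$. If this exceeds $1/2$, the claim follows from $R\le2T$. Otherwise run EXP4 with $\epsilon=\eta$ on the estimates
$$\tilde x_j=\min\{\hat x_j,1/\eta\}+b_j,\qquad b_j=(\eta/p_j)^{\kappa-1}\le1.$$
Conditionally on the past, $E(\hat x_j-1/\eta)_+\le\eta^{\kappa-1}E|\hat x_j|^\kappa\le b_j$. Hence $\mu_j\le E\tilde x_j\le\mu_j+b_j$.

Since $\eta\tilde x_j\le2$, and $e^u-1-u\lesssim|u|^\kappa$ for $u\le2$, Jensen's inequality gives, again conditionally,
$$Ed_t\lesssim\eta^{\kappa-1}\sum_jQ_jE|\tilde x_j|^\kappa\lesssim\sum_jQ_jb_j\le2(K\eta)^{\kappa-1}.$$
The proof of Lemma 3, with the additional bias $\sum_jQ_jb_j$ per round, yields $R\lesssim\ln N/\eta+T(K\eta)^{\kappa-1}$. Both terms equal $T^{1/\kappa}(K\ln N)^\theta$. ∎

## B Proof of results in Section 3.2

On a $(v,\zeta)$-instance with admissible parameters, $R'_T\ge\frac v2E\sum_tp_2$. Also $p_1\ge q_1/2$, $p_2\ge q_2/4$ and $b_i\le2\beta/q_i$. From (2) we obtain
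$$Y_{t+1}-Y_t\ge-\eta(v+\beta)/\epsilon\ge-\tfrac12\qquad\text{always},\tag{6}$$
$$Y_{t+1}-Y_t\ge\eta(\hat x_2/2+b_2-8v-8\beta)\qquad\text{if }Y_t\le1,\tag{7}$$
where (7) uses $q_1\ge1/4$.

**Lemma 4.** *On a $(v,\zeta)$-instance, let $\phi=\beta/v$ satisfy $100\epsilon\le\phi\le1$. Put $\Lambda=\ln(100/\phi)$ and $x=40\Lambda\phi/\eta$.*

*(a) In every round, $q_2\ge\phi/100$.*

*(b) If $\phi\le1/100$ and $\eta vT\ge100\Lambda$, then $R'_T\ge c\,T\,(x/\Lambda)\,P(\zeta\ge x)$ for an absolute constant $c>0$.*

### B.1 Proof of Lemma 4

If $q_2\le\phi/50$, then $b_2\ge33v\ge8v+8\beta$, so $Y$ does not decrease, by (7). By (6), $q_2$ cannot halve in one round. This proves (a), which in turn gives $Y_t\ge-\Lambda$ and $b_2\le200v$.

For (b), let $T'=\lfloor T/2\rfloor$. Unbiasedness gives
$$-\Lambda\le EY_{T'+1}\le\eta E\sum_{t\le T'}(b_2-v/4),$$
so $E\sum_{t\le T'}b_2\ge vT'/5$. Consequently, the expected number of rounds $t\le T'$ with $b_2\ge v/10$ is at least $T'/2000$.

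In such a round, $\phi/400\le p_2\le\chi q_2+\epsilon\le10\phi$ and $Y_t<0$. Say that a *reversal* occurs if arm 2 is then pulled and pays at least $x$. By (7), a reversal gives $Y_{t+1}\ge-\Lambda+2\Lambda-16\eta\ge1$. The expected number of reversals is at least
$$\frac{T'}{2000}\cdot\frac{\phi}{400}\cdot P(\zeta\ge x).$$

By (6), $Y$ cannot pass from a value at least $1$ to one below $1/2$ in a single round. Below $1$, it falls by at most $16\eta v$ per round. Each reversal is thus followed by at least $1/(32\eta v)$ rounds with $Y>0$, and this number is at most $T/2$.

These stretches are disjoint, since a reversal starts from $Y<0$. Each of their rounds has $p_2\ge1/8$ and costs at least $v/16$. Every reversal therefore costs at least $1/(512\eta)$, which proves (b). ∎

### B.2 Proof of Theorem 5

Constants in this proof may depend on the instance and the confidence level. For large $T$ the conditions of Lemma 4 hold, $\phi/\eta$ is of order $\sqrt{\ln T}$, and $\Lambda$ is of order $\ln T$. Part (b) gives the lower bound.

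For the upper bound we may assume $s<1$. Let $f(Y)=\ln(1+e^Y)$, $w=Y_{t+1}-Y_t$ and $\Delta=v-E\zeta$. Then $f(Y_{t+1})-f(Y_t)=q_2w+g(q_2,w)$, with $g$ as in A.5. The conditional mean of $q_2w$ is at most $\eta(2\beta-\omega\Delta q_2)$. Since $f\ge0$ and $p_2\le\omega q_2+\epsilon$,
$$R'_T\le\eta^{-1}\Big(\ln2+\sum_tE\,g(q_2,w)\Big)+(2\beta+\epsilon)T.$$
It remains to show that $Eg(q_2,w)=O(1/T)$. We have $g\le|w|$. Since $|(\ln f'')'|\le1$, we also have $g\le q_1q_2w^2e^{|w|}$.

Write $\zeta$ for the reward of arm 2 in the current round. By Lemma 4(a), $|w|\le1+C\zeta/\sqrt{\ln T}$. Let $x_0=(2\ln T)^{1/s}$. Since $s>2/3$, we have $x_0^{1-s}=o(\sqrt{\ln T})$. So for large $T$, the event $\zeta\le x_0$ implies $|w|\le1+\zeta^s/2$, and then
$$g\le4e\,\eta^2q_1q_2\,(\hat x_1^2+\hat x_2^2+b_1^2+b_2^2)\,e^{\zeta^s/2}.$$
The right side has mean $O(\eta^2)=O(1/T)$, because $q_i/p_i\le4$ and $q_ib_i^2\le2\beta^2/\epsilon\le1$.

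On the event $\zeta>x_0$ we use $g\le1+\zeta$. Its contribution is at most $e^{-x_0^s/2}E[(1+\zeta)e^{\zeta^s/2}]=O(1/T)$. ∎

### B.3 Proof of Theorem 6

Let $R$ be the worst-case regret of (2). We may assume $R\le T^{\kappa/(2\kappa-1)}$.

First consider the instance $v=1$, $\zeta=0$. It gives $R\ge\epsilon T$. By (6) and (7), $Y_t\ge-12\eta(t-1)$, so $R\ge c\min\{T,1/\eta\}$. If $\beta\ge100\epsilon$, Lemma 4(a) gives $R\ge\beta T/400$. Hence, for large $T$ and an absolute constant $C$,
$$\epsilon\le R/T,\qquad\beta\le CR/T,\qquad1/\epsilon\le1/\eta\le CR\le T.$$
In particular, $R\ge\sqrt{T/C}$. Put $v_0=C_1R\ln T/T$ for a large absolute constant $C_1$. Then $v_0\to0$ and $\eta v_0T\ge100\ln T$.

**Case 1: $\beta\ge100\epsilon v_0$.** Take $v=\min\{1,\beta/(100\epsilon)\}\ge v_0$. Then $\phi=\max\{\beta,100\epsilon\}\lesssim R/T$ and $\Lambda\le\ln T$. Lemma 4(b) applies, with $1\le x\lesssim R^2\ln T/T$.

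Let $\zeta$ equal $x$ with probability $\min\{x^{-\kappa},v/(2x)\}$, and $0$ otherwise. We obtain
$$R\ge\frac{cT}{\ln T}\min\{x^{1-\kappa},v/2\}.$$
For large $C_1$ we have $cTv/(2\ln T)>R$, so the minimum must be $x^{1-\kappa}$. This gives $R^{2\kappa-1}\gtrsim(T/\ln T)^\kappa$.

**Case 2: $\beta<100\epsilon v_0$.** Take $v=1000v_0$ and $\zeta=0$, so that $b_2\le v/10$. The expected number of pulls of arm 2 is at most $R/v=o(T)$. With probability at least $3/4$ there are at most $T/8$ such pulls. On this event, for $t\ge T/2$,
$$Y_{t+1}\le\eta v\Big(\frac t{10}-\frac{t-T/8}2\Big)\le-\frac{\eta vT}8\le-\ln T.$$
Thus $p_2\le2\epsilon$ in the last $\lfloor T/2\rfloor$ rounds, which we call late.

The expected number of late pulls of arm 2 made with $p_2\le2\epsilon$ is at most $\epsilon T\le R$. So with probability at least $1/2$, every late round has $p_2\le2\epsilon$ and there are at most $4R$ late pulls of arm 2.

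Now change the instance. In late rounds, arm 2 pays $(8R)^{1/\kappa}$ with probability $1/(8R)$, and $0$ otherwise. Its mean in those rounds is $(8R)^{-\theta}$. Each trajectory in the event above retains at least a fraction $(1-\frac1{8R})^{4R}\ge\frac12$ of its probability. With probability at least $1/4$, therefore, $p_2\le2\epsilon\le1/4$ in all late rounds.

Since $p_2\le\omega$ always, the regret against expert 2 satisfies
$$R\ge E\sum_t(\omega-p_2)(\mu_2^t-v)\ge\frac{\lfloor T/2\rfloor}{16}(8R)^{-\theta}-vT.$$
As $vT\lesssim R\ln T$, we get $R^{1+\theta}\gtrsim T/\ln T$. The identity $1/(1+\theta)=\kappa/(2\kappa-1)$ completes the proof. ∎

## C Contribution

Table 1 displays the rates for finite variance.

**Table 1.** Regret for $\kappa=2$, $T\ge K^2$ and polynomially many experts.

| Setting | Unaltered estimates (exact order of $V$) | With clipping |
|---|---|---|
| MAB | $K\sqrt{T\ln(eT/K^2)}$ | $\Theta(\sqrt{KT})$ [5, 7] |
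| $N\le(KT)^{1/3}$ | $\sqrt{NKT\ln(eKT/N^3)}$ | $O(\sqrt{KT\ln N})$ |
| $N\ge(KT)^{1/3}$ | $(KT)^{2/3}$ | $O(\sqrt{KT\ln N})$ |

### C.1 Upper Bounds

For fixed $K$ and $N$, Theorem 2 obtains pseudo regret $O(\sqrt T)$ from unaltered estimates under any moment above two. The corresponding bound in [1] needs sub-Gaussian rewards and has additional factors of $\ln T$. Our bounds concern pseudo regret, and they assume that $\kappa$ and the moment bound are known.

### C.2 Lower Bounds

Theorem 1 uses nonnegative rewards whose laws are fixed in advance. Their means vary over time, so the theorem makes no claim about i.i.d. bandits. It also does not cover updates that forget past estimates, such as weight sharing, or updates with a general bonus. The bonuses of EXP3.P and EXP4.P are covered by Theorems 5 and 6. The exact order of $V$ for superpolynomially many experts remains open.
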